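\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\F{\mathbb F}
\def\cF{\mathcal F}\def\cH{\mathcal H}\def\cL{\mathcal L}\def\cE{\mathcal E}
\def\cK{\mathcal K}\def\cM{\mathcal M}\def\cN{\mathcal N}\def\e{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{\bf Controllability for a Refined Stochastic Wave Equation without the Third Control:\\ Superlinear Side Effects and Nikodym Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L\"u and Zhang showed that their refined stochastic wave equation needs three controls for exact controllability, two in the diffusion terms and one on the boundary. In their model the diffusion control $g$ has a linear side effect on the drift. We determine how far their conclusions depend on this linearity. We work in the energy space, with the Laplacian as principal part and the side effect $g\cL(|g|)$ on the whole domain, where $\cL$ is continuous, positive and nondecreasing and $\cL(r)/r$ is eventually nonincreasing.

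In dimension $n\ge2$, the two diffusion controls alone give exact controllability, in any time, if and only if $\cL(\kappa r)\ge2\cL(r)$ for some $\kappa>1$ and all large $r$. This covers $|g|^\alpha g$ for every $\alpha\in(0,1]$. If $\cL$ is unbounded and violates this condition, exact controllability fails even with a third control acting everywhere in the drift. For null controllability in every time by diffusion controls, the threshold depends on the dimension. It is $\gamma=1/2$ in the scale $\cL\sim(\log r)^\gamma$ when $n=1$. When $n\ge2$ and there are no lower order terms, it is $\gamma=1/2$ in the scale $\cL\sim(\log\log r)^\gamma$. Our controls for $n\ge2$ send the unwanted noise into a small neighborhood of a Nikodym null set, where it can be removed at almost no cost.
\end{abstract}

\noindent{\bf Key Words}. Exact controllability, null controllability, stochastic wave equation, Nikodym set, Osgood condition.

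\medskip
\noindent{\bf AMS subject classifications}. Primary, 93B05; Secondary, 60H15, 35L05, 28A75.

\section{Introduction}

Fix $T>0$ and a bounded domain $G\subset\R^n$ whose boundary $\Gamma$ is of class $C^2$. Put $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. Let $W$ be a real standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\F=\{\cF_t\}_{t\ge0}$ be its augmented natural filtration. We study the control system
\begin{equation}\label{sys}
\begin{cases}
dy=\hat y\,dt+(a_4y+f)\,dW(t)&\text{in }Q,\\
d\hat y-\Delta y\,dt=\big(a_1\cdot\nabla y+a_2y+\beta(g)+h\big)dt+(a_3y+g)\,dW(t)&\text{in }Q,\\
y=0&\text{on }\Sigma.
\end{cases}
\end{equation}
The state $X=(y,\hat y)$ takes values in $\cH=H_0^1(G)\times L^2(G)$, and the controls are
\begin{equation}\label{controls}
f\in L^2_\F(0,T;H_0^1(G)),\qquad g,h\in L^2_\F(0,T;L^2(G)).
\end{equation}
The term $\beta(g)$ is the side effect of the diffusion control $g$ on the drift.

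\begin{definition}
The system \eqref{sys} is exactly controllable at time $T$ if every $X(0)\in\cH$ can be steered to every $X(T)\in L^2_{\cF_T}(\Omega;\cH)$ by controls satisfying \eqref{controls}. It is null controllable at time $T$ if every $X(0)\in\cH$ can be steered to $X(T)=0$.
\end{definition}

This refined model is due to L\"u and Zhang \cite{LZ}. They observe in \cite[Remark 1.1]{LZ} that a diffusion control will usually influence the drift, and they model this influence by a linear term $a_5g$. Under a pseudoconvexity condition, and for large $T$, they prove exact controllability by $f$, $g$ and a third control on the boundary. They also prove that the third control cannot be dropped \cite[Theorem 2.3]{LZ}. The version with an internal third control, as in \eqref{sys}, is discussed in \cite[Section 9]{LZ}.

Later, Liao and L\"u \cite{LL} allowed a linear side effect of $f$ as well. Li, Liao and L\"u \cite{LLL} proved internal exact controllability in $\cH$ with the waiting time of the deterministic Carleman theory. L\"u and Wang \cite{LW} derived internal exact controllability from samplewise deterministic controllability. All of these works use a third control, a geometric condition and a waiting time, and their side effects are linear or absent.

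The need for a third control comes from uniqueness for backward equations (cf.\ Peng \cite{Peng}). If $h=0$ and $X(T)$ is prescribed, then \eqref{sys} is a backward equation for $(X,f,g)$. For linear $\beta$ it has only one solution, so the target dictates the initial state. This is so even though $g$ enters the drift at every point of $G$.

We ask how far these conclusions extend to $\beta(g)=g\cL(|g|)$ with an increasing gain $\cL$. For $h=0$ and the model gains, our answers are as follows. Here $\gamma>0$, and each entry says whether the property holds for every $T>0$.
\begin{center}
\begin{tabular}{l|c|c|c}
$\cL(r)$&null, $n=1$&null, $n\ge2$&exact, $n\ge2$\\\hline
bounded&no&no&no\\
$(\log\log(e^e+r))^\gamma$&no&iff $\gamma>1/2$ \ $(*)$&no\\
$(\log(e+r))^\gamma$&iff $\gamma>1/2$&yes&no\\
$r^\alpha$, $0<\alpha\le1$&yes&yes&yes
\end{tabular}
\end{center}
The ``only if'' part of $(*)$ is proved for $a_1=a_2=a_3=0$. In particular, for $n\ge2$, an arbitrarily small power in the gain removes the third control, the geometric condition and the waiting time.

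The closest earlier results known to us concern scalar backward stochastic differential equations. Bahlali and El Asri \cite{BE} proved well-posedness for a class of generators growing like $|z|\sqrt{\log|z|}$. Delbaen, Hu and Bao \cite{DHB} proved nonuniqueness for superquadratic generators. Our side effects grow at most quadratically. For $n\ge2$ they produce nonuniqueness far below the growth $|z|\sqrt{\log|z|}$, by a mechanism which uses wave propagation:
\begin{itemize}
\item If $g$ oscillates rapidly in $x$, the local averages of $g$ and $\beta(g)$ can be prescribed independently. This is the classical idea of relaxation \cite{Young}. The price is a high frequency random wave whose energy is not small.
\item That wave travels along the direction of oscillation, which may be chosen freely from place to place. By a theorem of Nikodym \cite{Nik}, the directions can be chosen so that the wave soon lies in a set of arbitrarily small measure. The use of such sets to pile up wave packets goes back to Fefferman \cite{Fef}.
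\item On this set the wave has large amplitude, so the gain is large. A drift which cancels the wave therefore creates almost no new noise.
\end{itemize}

The main results are stated in Section 2. Section 3 treats an auxiliary linear system, and Section 4 carries out the construction just described. Section 5 deals with an Osgood condition on $\cL$. The proofs of the main results are completed in Section 6, and Section 7 lists some open problems.

\section{Main results}

We write $|\cdot|_0$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(G)$, and set $|X|_\cH^2=|\nabla y|_0^2+|\hat y|_0^2$. For a Hilbert space $H$, the norm of $L^2(\Omega;H)$ is $\|\cdot\|$. The space of square integrable progressive processes on an interval $I$ is $L^2_\F(I;H)$, with norm $\|\cdot\|_I$. The subscript $\F$ always indicates adapted processes. The indicator of a set $E$ is $\chi_E$, and $C$ is a constant that may change from line to line. We assume that
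$$
a_1\in L^\infty_\F(0,T;L^\infty(G;\R^n)),\quad a_2,a_3\in L^\infty_\F(0,T;L^\infty(G)),\quad a_4\in L^\infty_\F(0,T;W^{1,\infty}(G)).
$$
The following condition is in force throughout the paper.

\begin{condition}\label{cond}
$\beta(r)=r\cL(|r|)$, where $\cL$ is continuous and nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$, and $\cL(r)/r$ is nonincreasing for large $r$.
\end{condition}

Thus $|\beta(r)|\le C(1+r^2)$, and $\beta(g)\in L^1(\Omega\times Q)$ for every control $g$. By a \emph{solution} of \eqref{sys} we mean a process $X\in C_\F([0,T];L^2(\Omega;\cH))$ which satisfies both equations when they are tested against functions in $C_0^\infty(G)$.

A solution is determined by $X(0)$ and the controls, because the difference of two solutions solves a homogeneous linear problem. It exists whenever $\beta(g)$ is square integrable. When we say that controls steer one state to another, the existence of the solution is part of the assertion. The controls we construct satisfy $\beta(g)\in L^2_\F(0,t;L^2(G))$ for all $t<T$.

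Our first result involves the following property, known in the theory of Orlicz spaces as the $\nabla_2$ condition on $\beta$:
\begin{equation}\label{P}
\text{there are }\kappa>1\text{ and }r_0\ge1\text{ such that }\cL(\kappa r)\ge2\cL(r)\text{ for all }r\ge r_0.
\end{equation}

\begin{theorem}\label{th1}
Let $T>0$.
\begin{itemize}
\item[\rm1)] If $n\ge2$ and \eqref{P} holds, then \eqref{sys} is exactly controllable at time $T$ with $h=0$.
\item[\rm2)] If $n\ge1$ and \eqref{P} fails, then \eqref{sys} is not exactly controllable at time $T$ with $h=0$. If moreover $\cL$ is unbounded, it is not exactly controllable even with all three controls.
\end{itemize}
\end{theorem}

For null controllability, one control and a much weaker nonlinearity are enough.

\begin{theorem}\label{th2}
Let $n\ge2$.
\begin{itemize}
\item[\rm1)] Suppose that, for some $\gamma>1/2$ and all large $r$,
\begin{equation}\label{LLc}
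\cL(r)\ge(\log\log r)^\gamma,\qquad\cL(2r)-\cL(r)\ge(\log r)^{-2}.
\end{equation}
Then \eqref{sys} is null controllable at every time $T>0$ with $f=h=0$.
\item[\rm2)] Let $\cL(r)=(\log\log(e^e+r))^\gamma$ with $0<\gamma\le1/2$, and let $a_1=a_2=a_3=0$. There is $T_*=T_*(G)>0$ such that \eqref{sys} with $h=0$ is not null controllable at any time $T<T_*$.
\end{itemize}
\end{theorem}

In dimension one the threshold is higher. It is given by the Osgood condition
\begin{equation}\label{Os}
\int_1^\infty\frac{dr}{r\cL(r)^2}<\infty.
\end{equation}

\begin{theorem}\label{th3}
Let $T>0$ and $h=0$.
\begin{itemize}
\item[\rm1)] If $n\ge1$ and \eqref{Os} holds, then \eqref{sys} is null controllable at time $T$.
\item[\rm2)] Suppose that \eqref{Os} fails and that $\cL(r)=O(r^\alpha)$ as $r\to\infty$ for some $\alpha\in(0,1)$. If $n=1$, no nonzero state can be steered to $0$. If $n\ge2$, no nonzero state can be steered to $0$ with $g\in L^q(\Omega\times Q)$ for some $q>2+2\alpha$.
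\end{itemize}
\end{theorem}

\begin{remark}
Let $\cL(r)=(\log(e+r))^\gamma$ with $0<\gamma\le1/2$. A membrane can then be brought to rest by $g$ alone, while a string cannot be brought to rest by $f$ and $g$ together. Moreover, a control $g$ which stops a nonzero state of the membrane belongs to no $L^q$ with $q>2$. So for these gains the concentration used in our proof cannot be avoided.
\end{remark}

\begin{remark}
The main theorems of \cite{LZ} are stated in $L^2(G)\times H^{-1}(G)$, with $g$ valued in $H^{-1}(G)$. We use $\cH$, as in \cite[Section 9]{LZ} and \cite{LLL,LW}, because $\beta(g)$ has no meaning for a distribution $g$.
\end{remark}

\section{An auxiliary linear system}

Let $A(y,\hat y)=(\hat y,\Delta y)$ be the skew-adjoint Dirichlet wave operator on $\cH$, and let $S(t)$ be its unitary group. The operator $A^{-1}$ is compact. Put $Bv=(0,v)$, so that $B^*X=\hat y$. On $I=[s,s']\subset[0,T]$, consider the linear system
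\begin{equation}\label{lin}
\begin{cases}
dy=\hat y\,dt+(a_4y+f)\,dW,\\
d\hat y-\Delta y\,dt=(a_1\cdot\nabla y+a_2y+u)\,dt+(a_3y+\zeta)\,dW
\end{cases}
\end{equation}
in $\cH$, with $\zeta,u\in L^2_\F(I;L^2(G))$. The system \eqref{sys} with $h=0$ corresponds to $(\zeta,u)=(g,\beta(g))$. We use freely the standard well-posedness theory for \eqref{lin}, also under Lipschitz feedback laws (see \cite{DZ}).

Define
$$
\Phi(\zeta,u)(t)=\int_s^tS(t-\tau)B\big[u(\tau)\,d\tau+\zeta(\tau)\,dW(\tau)\big].
$$
Then $\|\Phi(\zeta,u)(t)\|\le\|\zeta\|_I+|I|^{1/2}\|u\|_I$. Suppose that $X$ and $X'$ solve \eqref{lin} with the same initial state and with controls $(f,\zeta,u)$ and $(f,\zeta',u')$. Gronwall's inequality gives
\begin{equation}\label{stab}
\sup_I\|X-X'\|\le C\sup_I\|\Phi(\zeta-\zeta',u-u')\|.
\end{equation}

\begin{lemma}\label{lem-lin}
Any $X_s\in L^2_{\cF_s}(\Omega;\cH)$ can be steered by \eqref{lin} to any $X_{s'}\in L^2_{\cF_{s'}}(\Omega;\cH)$ in such a way that
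$$
\sup_I\|X\|+\|f\|_I+\|\zeta\|_I+\|u\|_I\le C_I\big(\|X_s\|+\|X_{s'}\|\big).
$$
\end{lemma}

\begin{proof}
The lower order terms can be absorbed into the controls, so we may assume that they vanish. By martingale representation, $X'(t)=S(t-s')\E(X_{s'}|\cF_t)$ solves \eqref{lin} with $u=0$ and suitable $(f,\zeta)$. Let $(z,z_t)=S(t-s)(X_s-X'(s))$, and let $\rho(t)$ be smooth, equal to $1$ near $s$ and to $0$ near $s'$. Then $X=X'+(\rho z,(\rho z)_t)$ and $u=2\rho'z_t+\rho''z$ have the required properties.
\end{proof}

Next, let $\mu\ge1$ be a nondecreasing $C^1$ function on $[s,s')$, and put
\begin{equation}\label{energy}
w=\hat y+\mu y,\qquad\cE=|\nabla y|_0^2+\mu^2|y|_0^2+|w|_0^2 .
\end{equation}
Note that $\frac12|X|_\cH^2\le\cE\le C\mu^2|X|_\cH^2$.

\begin{lemma}\label{lem-gain}
If $f=0$ and $u=-2\mu w+v$ in \eqref{lin}, then
$$
\frac d{dt}\E\cE\le\Big(-2\mu+\frac{3\mu'}\mu+C\Big)\E\cE+\E\big(2|\zeta|_0^2+|v|_0^2\big),
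$$
with $C$ independent of $\mu$. The same holds for conditional expectations given $\cF_s$.
\end{lemma}

\begin{proof}
The drift of $y$ is $w-\mu y$, and that of $w$ is $\Delta y-\mu w-\mu^2y+\mu'y+v+a_1\cdot\nabla y+a_2y$. By It\^o's formula, the drift of $\cE$ equals
\begin{align*}
&-2\mu\cE+2\mu\mu'|y|_0^2+2\mu'\langle y,w\rangle+2\langle w,v+a_1\cdot\nabla y+a_2y\rangle\\
&\qquad+|\nabla(a_4y)|_0^2+\mu^2|a_4y|_0^2+|(a_3+\mu a_4)y+\zeta|_0^2 .
\end{align*}
The terms containing $\mu'$ sum to at most $3\mu'\cE/\mu$. The terms after them sum to at most $C\cE+|v|_0^2+2|\zeta|_0^2$.
\end{proof}

We shall imitate a pair $(\zeta,u)$ by a single control $g$. The cost of doing so is measured by
$$
c(\zeta,u)=\inf\Big\{\int r^2d\nu\ \Big|\ \int r\,d\nu=\zeta,\ \int\beta(r)\,d\nu=u\Big\},\qquad(\zeta,u)\in\R^2,
$$
where $\nu$ runs over the finitely supported probability measures on $\R$. The function $c$ is convex and nonnegative, and $c(r,\beta(r))\le r^2$.

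\begin{lemma}\label{lem-c}
If $\cL$ is unbounded, then $c$ is finite, and hence locally Lipschitz. Under \eqref{P},
$$c(\zeta,u)\le C(1+\zeta^2+u^2).$$
Under \eqref{LLc},
$$c(0,u)\le C(|u|+u^2)\log^4(e+|u|).$$
\end{lemma}

\begin{proof}
For $1\le r<r'$ with $\cL(r)<\cL(r')$, put
$$
p=\frac{\cL(r')\zeta-u}{\cL(r')-\cL(r)},\qquad p'=\frac{u-\cL(r)\zeta}{\cL(r')-\cL(r)},\qquad m=|p|+|p'|.
$$
Then $p+p'=\zeta$ and $p\cL(r)+p'\cL(r')=u$. If $m\le r$, place the mass $|p|/r$ at $r\operatorname{sgn}p$, the mass $|p'|/r'$ at $r'\operatorname{sgn}p'$, and the remaining mass at $0$. This shows that $c(\zeta,u)\le r'm$ whenever $m\le r$.

If $\cL(r')\ge2\cL(r)$, then $m\le m_0:=3|\zeta|+2|u|/\cL(1)$. Taking $r\ge m_0$ and $r'$ large, we see that $c$ is finite. Under \eqref{P}, take $r=\max\{r_0,m_0\}$ and $r'=\kappa r$ to get the first bound.

Under \eqref{LLc}, let $\zeta=0$, $r=C_0(1+|u|)\log^2(e+|u|)$ and $r'=2r$. For $C_0$ large,
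$$
m\le2|u|\log^2r\le2(3+\log C_0)^2|u|\log^2(e+|u|)\le r,
$$
and the second bound follows.
\end{proof}

Finally, $\beta$ is an odd increasing homeomorphism of $\R$. For every $N>0$, its inverse $\sigma$ satisfies
\begin{equation}\label{sigma}
|\sigma(v)|\le N+\frac{|v|}{\cL(N)}\quad\text{for all }v,\qquad|\sigma(v)|\le\frac{|v|}{\cL(N)}\quad\text{for }|v|\ge\beta(N).
\end{equation}
Also, $\sigma$ is Lipschitz on $[\beta(N),\infty)$ with constant $1/\cL(N)$.

\section{Concentration of the noise near a Nikodym set}

In this section $n\ge2$ and $\cL$ is unbounded. Our aim is the following approximation result.

\begin{proposition}\label{prop-rel}
Let $\zeta,u\in L^2_\F(I;L^2(G))$ and $\e>0$. There is $g$ with $g,\beta(g)\in L^2_\F(I;L^2(G))$ such that
$$
\|g\|_I^2\le\E\int_I\int_Gc(\zeta,u)\,dxdt+\e,\qquad\sup_I\|\Phi(g-\zeta,\beta(g)-u)\|\le\e.
$$
\end{proposition}

We rely on a classical theorem.

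\begin{lemma}[Nikodym \cite{Nik}]
A square in $\R^2$ contains a subset $E$ of full Lebesgue measure such that through each point of $E$ there passes a straight line which meets $E$ only at that point.
\end{lemma}

Take a square containing the projection of $G$ onto the first two coordinates, and put $\cN=\{x\in G\mid(x_1,x_2)\notin E\}$. Then $|\cN|=0$, and each $x\in G\setminus\cN$ has a unit vector $\xi$ such that
\begin{equation}\label{nik}
x+\tau\xi\in\cN\quad\text{whenever }\tau\ne0\text{ and }x+\tau\xi\in G.
\end{equation}

We shall also use the following standard fact. If $\psi$ is bounded and $1$-periodic and $|\xi|=1$, then $\psi(k\xi\cdot x)\to\int_0^1\psi$ weakly$^*$ in $L^\infty(\R^n)$ as $k\to\infty$.

\begin{lemma}\label{lem-go}
Let $D\subset G$ be a ball, $|\xi|=1$ and $0<\tau<\operatorname{dist}(D,\Gamma)$. Let $\psi$ be bounded and $1$-periodic with mean zero, and put $v_k(x)=\chi_D(x)\psi(k\xi\cdot x)$. Then
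$$
B^*S(\tau)Bv_k-\tfrac12\big[v_k(\cdot+\tau\xi)+v_k(\cdot-\tau\xi)\big]\to0\quad\text{in }L^2(G)\text{ as }k\to\infty.
$$
\end{lemma}

\begin{proof}
By finite speed of propagation we may work in $\R^n$. The expression is then the Fourier multiplier $m(\eta)=\cos(\tau|\eta|)-\cos(\tau\xi\cdot\eta)$ applied to $v_k$. We have $|m|\le2$ and $|v_k|_0^2\to|D|\int_0^1|\psi|^2$. So, by linearity and density, it suffices to treat $\psi(r)=e^{2\pi ijr}$ with an integer $j\ne0$. In this case the squared norm is a constant multiple of
$$
\int_{\R^n}|m(\eta+2\pi jk\xi)|^2|\widehat{\chi_D}(\eta)|^2d\eta.
$$
This tends to $0$ by dominated convergence, because $|\eta+\lambda\xi|-|\xi\cdot\eta+\lambda|\to0$ as $|\lambda|\to\infty$.
\end{proof}

Call a function on $G$ a \emph{step function} if it is constant on each of finitely many disjoint open cubes with closures in $G$, and vanishes elsewhere.

\begin{lemma}\label{lem-step}
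Let $(\zeta,u)$ be a deterministic step function, and put $m=\int_Gc(\zeta,u)dx$. Let $I=[s,s+\delta]$, where $\delta\le1$ is smaller than the distance from the cubes to $\Gamma$. For every $\eta>0$ there is $g$, independent of $\cF_s$, such that $g,\beta(g)\in L^2_\F(I;L^2(G))$ and $e=\Phi(g-\zeta,\beta(g)-u)$ satisfies
$$
\|g\|_I^2\le\delta m+\eta,\qquad\sup_I\|e\|\le\sqrt{\delta m}+\eta,\qquad\|e(s+\delta)\|\le\eta.
$$
\end{lemma}

\begin{proof}
Only the increments of $W$ after time $s$ will be used, so we take $s=0$. Fix $\e\in(0,1)$.

\medskip
{\bf Step 1. The small set.} Choose $\ell\in(0,\delta/2)$ with $\sqrt{2\ell}\,(|\zeta|_0+|u|_0)\le\e$. Put
$$I_1=(0,\delta-2\ell),\qquad I_2=(\delta-\ell,\delta).$$
Choose first $N$, and then an open set $U$ with $\cN\subset U\subset G$, such that
$$
\frac{8(m+1)}{\ell\,\cL(N)^2}\le\frac{\e^2}2,\qquad2N^2|U|\le\frac{\e^2}2.
$$
By \eqref{sigma} and $\sigma(0)=0$, every process $v$ which vanishes outside $U$ satisfies
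\begin{equation}\label{cheap}
\|v\|_{I_2}^2\le4(m+1)/\ell\quad\Longrightarrow\quad\|\sigma(v)\|_{I_2}\le\e.
\end{equation}

{\bf Step 2. The oscillations.} Let $x\notin\cN$ lie in one of the cubes, and let $\xi$ be as in \eqref{nik}. The compact set $\{x+\tau\xi\mid\ell\le|\tau|\le\delta\}$ lies in $\cN\subset U$. Hence the corresponding translates of all sufficiently small balls centered at $x$ lie in $U$.

Vitali's covering theorem now gives finitely many disjoint balls $D_j$, each inside one cube, and unit vectors $\xi_j$ such that, with $D=\bigcup_jD_j$,
\begin{equation}\label{balls}
D_j\pm\tau\xi_j\subset U\quad(\ell\le\tau\le\delta),\qquad|\chi_{G\setminus D}\zeta|_0+|\chi_{G\setminus D}u|_0\le\e.
\end{equation}
By the definition of $c$, there are $1$-periodic functions $\psi_j$, each taking finitely many values, with
$$
\int_0^1\psi_j=\zeta|_{D_j},\qquad\int_0^1\beta(\psi_j)=u|_{D_j},\qquad\sum_j|D_j|\int_0^1\psi_j^2<m+\e.
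$$
Put
$$
g_k(x)=\sum_j\chi_{D_j}(x)\psi_j(k\xi_j\cdot x),\qquad v_k=g_k-\chi_D\zeta,\qquad b_k=\beta(g_k)-\chi_Du.
$$
Then $v_k$ and $b_k$ tend weakly to $0$ in $L^2(G)$. For large $k$, both $|g_k|_0^2$ and $|v_k|_0^2$ are at most $m+\e$.

\medskip
{\bf Step 3. The control.} The unwanted noise is $Y_k=\Phi(\chi_{I_1}v_k,0)$. It satisfies $\|Y_k(t)\|^2\le\delta(m+\e)$. Define
$$
w_k=-\frac2\ell\chi_UB^*Y_k,\qquad g=\chi_{I_1}g_k+\chi_{I_2}\sigma(w_k).
$$
This process is adapted, and $\beta(g)=\chi_{I_1}\beta(g_k)+\chi_{I_2}w_k$ is square integrable. By \eqref{cheap}, $\|\sigma(w_k)\|_{I_2}\le\e$. Hence $\|g\|_I^2\le\delta(m+\e)+\e^2$.

\medskip
{\bf Step 4. The error.} We have $e=e_1+\dots+e_5$, where
\begin{gather*}
e_1=\Phi\big(\chi_{I_1}v_k,-\tfrac2\ell\chi_{I_2}B^*Y_k\big),\qquad
e_2=\Phi\big((\chi_{I_1}\chi_D-1)\zeta,(\chi_{I_1}\chi_D-1)u\big),\\
e_3=\Phi\big(\chi_{I_2}\sigma(w_k),0\big),\qquad e_4=\Phi(0,\chi_{I_1}b_k),\qquad
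e_5=\Phi\big(0,\tfrac2\ell\chi_{I_2}\chi_{G\setminus U}B^*Y_k\big).
\end{gather*}
Our choices give $\sup_I\|e_2\|\le2\e$ and $\sup_I\|e_3\|\le\e$. Integrating the group, we get $\sup_I\|e_4\|\le2|A^{-1}Bb_k|_\cH$, which tends to $0$ since $A^{-1}$ is compact.

For $t\in I_2$, It\^o's isometry gives
$$
\|\chi_{G\setminus U}B^*Y_k(t)\|^2=\int_{I_1}|\chi_{G\setminus U}B^*S(t-\tau)Bv_k|_0^2\,d\tau.
$$
Here $\ell\le t-\tau\le\delta$. The integrand is bounded, and it tends to $0$ by Lemma \ref{lem-go} and \eqref{balls}. Thus $\sup_I\|e_5\|\to0$.

It remains to treat $e_1$. For $t\le\delta-\ell$ we have $e_1(t)=Y_k(t)$. After time $\delta-2\ell$, the process $Y_k$ evolves freely. So, for $t=\delta-\ell+\rho$ with $0\le\rho\le\ell$,
$$
e_1(t)=\cK_\rho Y_k(t),\qquad\cK_\rho=\mathrm{Id}-\frac2\ell\int_0^\rho S(\tau)BB^*S(-\tau)\,d\tau.
$$
The integrand is an orthogonal projection, so $-\mathrm{Id}\le\cK_\rho\le\mathrm{Id}$. Hence $\sup_I\|e_1\|^2\le\delta(m+\e)$.

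The operator $R=\mathrm{Id}-2BB^*$ reverses the velocity, so $RS(-\tau)=S(\tau)R$. It follows that
$$
\cK_\ell=\frac1\ell\int_0^\ell S(2\tau)R\,d\tau=\frac1{2\ell}A^{-1}\big(S(2\ell)-\mathrm{Id}\big)R,
$$
which is compact. By dominated convergence,
$$
\|e_1(\delta)\|^2=\int_{I_1}|\cK_\ell S(\delta-\tau)Bv_k|_\cH^2\,d\tau\to0 .
$$
For large $k$ we therefore have $\sup_I\|e\|\le\sqrt{\delta(m+\e)}+4\e$ and $\|e(\delta)\|\le4\e$. The lemma follows by taking $\e$ small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-rel}]
Replacing $(\zeta,u)$ by $0$ where $|\zeta|+|u|$ is large changes it little in $L^2_\F$ and does not increase $c(\zeta,u)$. So we may assume that $(\zeta,u)$ is bounded.

A bounded pair is an $L^2_\F$ limit of uniformly bounded elementary pairs. By an elementary pair we mean one for which there is a partition $s=\tau_0<\dots<\tau_J=s'$ such that, on each $(\tau_i,\tau_{i+1}]$, the pair is independent of $t$, is $\cF_{\tau_i}$-measurable, and takes finitely many values, each a step function. Since $c$ is locally Lipschitz, we may assume that $(\zeta,u)$ is elementary.

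Let $m_*$ be the largest value of $\int_Gc(\zeta,u)dx$. Refine the partition until its mesh $\delta$ is small enough for Lemma \ref{lem-step} and satisfies $\sqrt{\delta m_*}\le\e/2$. On each interval, and on each of the events where $(\zeta,u)$ has a fixed value, use the control of Lemma \ref{lem-step} with $\eta=\e/(2J)$. These controls are independent of the corresponding events, so
$$\|g\|_I^2\le\E\int_I\int_Gc(\zeta,u)\,dxdt+J\eta.$$
At any time, each completed interval contributes at most $\eta$ to the error, because $S$ is unitary. The current interval contributes at most $\sqrt{\delta m_*}+\eta$. The total is at most $\e$.
\end{proof}

\section{The Osgood condition}

In this section $n\ge1$ and $h=0$. The first result combines stabilization by It\^o noise (see \cite{Mao}), which makes the state small with high probability, with a strong damping on the rare event where the state is large.

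\begin{proposition}\label{prop-os}
If \eqref{Os} holds, then \eqref{sys} is null controllable at every time $T>0$.
\end{proposition}

\begin{proof}
{\bf Step 1. Decay of a low moment.} For large $\lambda$, let $P$ be the inverse of $r\mapsto r+\beta(\lambda r)/(2\lambda^2)$. Both $P$ and $\mathrm{id}-P$ are nondecreasing and vanish at $0$. In particular both are $1$-Lipschitz. On $[s,s+\tau]$ use the feedback
$$
f=-\lambda y-a_4y,\qquad g=-\lambda P(\hat y),\qquad\text{for which}\quad\beta(g)=-2\lambda^2\big(\hat y-P(\hat y)\big).
$$
Where $X\ne0$, put $\rho=\langle\hat y,\hat y-P(\hat y)\rangle/|X|_\cH^2\in[0,1]$. It\^o's formula gives $d|X|_\cH^2=|X|_\cH^2(b_1dt+b_2dW)$, with bounded processes $b_1,b_2$ such that, where $X\neq0$,
$$
b_1\le\lambda^2(1-4\rho)+C\lambda,\qquad|b_2+2\lambda(1-\rho)|\le C.
$$
In particular $X$ does not vanish unless $X(s)=0$. The drift of $|X|_\cH^{1/2}$ is $|X|_\cH^{1/2}$ times
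$$
\tfrac14b_1-\tfrac3{32}b_2^2\le\lambda^2\big[\tfrac14-\rho-\tfrac38(1-\rho)^2\big]+C\lambda\le-\tfrac18\lambda^2+C\lambda.
$$
Hence, for large $\lambda$,
\begin{equation}\label{phA}
\E|X(s+\tau)|_\cH^{1/2}\le e^{-\lambda^2\tau/9}\,\E|X(s)|_\cH^{1/2},\qquad\sup_{[s,s+\tau]}\|X\|^2\le e^{2\lambda^2\tau}\|X(s)\|^2.
\end{equation}

{\bf Step 2. Damping of large states.} Let $\mu$ be a large constant with $48\mu\le\cL(N)^2$, and let $w$ be as in \eqref{energy}. On $[s,s+\tau]$ take $f=0$. On the event $\{|X(s)|_\cH\le N\}$ take $g=0$. On its complement use the Lipschitz feedback $g=(\mathrm{id}+\beta)^{-1}(-2\mu w)$.

On the latter event, $\beta(g)=-2\mu w-g$, and $|g|\le N+2\mu|w|/\cL(N)$ by \eqref{sigma}. So $3|g|_0^2\le CN^2+\mu\cE/2$, and Lemma \ref{lem-gain} gives $\frac d{dt}\E(\cE|\cF_s)\le-\mu\E(\cE|\cF_s)+CN^2$ there. Thus, on both events,
\begin{equation}\label{phB}
\E\big(|X(t)|_\cH^2\,\big|\,\cF_s\big)\le C\mu^2e^{-\mu(t-s)}|X(s)|_\cH^2+C\min\{|X(s)|_\cH,N\}^2.
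\end{equation}

{\bf Step 3. Iteration.} Put
$$
N_k=e^{k^2/100},\qquad\mu_k=\min\{\cL(N_k)^2/48,\,k^3\},\qquad\tau_k=4k/\mu_k,\qquad\lambda_k^2=\mu_k/4.
$$
The integral in \eqref{Os}, taken over $[N_{k-1},N_k]$, is at least $k/(100\cL(N_k)^2)$. Hence $\sum\tau_k<\infty$ and $\mu_k\to\infty$. Choose $k_0$ so large that Steps 1 and 2 apply for $k\ge k_0$ and $T':=2\sum_{k\ge k_0}\tau_k\le T$.

Starting at time $0$, perform stages $k=k_0,k_0+1,\dots$. Stage $k$ consists of Step 1 followed by Step 2, each for a time $\tau_k$. Let $p_k$ and $q_k$ be the values of $\E|X|_\cH^{1/2}$ and $\E|X|_\cH^2$ at its beginning. From \eqref{phA}, \eqref{phB} and the conditional Jensen inequality,
$$
p_{k+1}\le Ce^{-k/9}p_k,\qquad q_{k+1}\le Ck^6e^{-2k}q_k+CN_k^2p_k.
$$
The first inequality gives $p_k=O(e^{-k^2/20})$. Then $N_k^2p_k=O(e^{-3k^2/100})$, and the second gives $q_k=O(e^{-k^2/40})$.

During stage $k$, the second moments of $X$, $f$ and $g$ are at most $Ck^Ce^{2k}q_k$. So the controls are square integrable and $\|X(t)\|\to0$ as $t\uparrow T'$. We extend the state and the controls by zero.
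\end{proof}

For the converse we truncate $\beta$ and argue on short time intervals, as is done for scalar backward equations in \cite{BE}.

\begin{proposition}\label{prop-bu}
Let $X$ solve \eqref{sys} with $h=0$ and $X(T)=0$. Then $X\equiv0$ if $\cL$ is bounded, and also in each of the two cases of Theorem \ref{th3}, part {\rm2)}.
\end{proposition}

\begin{proof}
Suppose that $|\beta(g)|\le\Lambda|g|+R$, where $\Lambda$ is a constant and $R\in L^2(\Omega\times Q)$. For $t<t'$, It\^o's formula gives
$$
\|X(t)\|^2+\int_t^{t'}\|a_3y+g\|^2d\tau\le\|X(t')\|^2+\int_t^{t'}\big(C\|X\|^2+2\|X\|\,\|\beta(g)\|\big)d\tau.
$$
Absorbing the term in $g$ and using Gronwall's inequality, we get
\begin{equation}\label{bu2}
\|X(t)\|^2\le e^{C(1+\Lambda^2)(t'-t)}\big(\|X(t')\|^2+\|R\|_{[0,T]}^2\big).
\end{equation}
If $\cL$ is bounded, we may take $R=0$, and we are done.

In the other two cases take $N\ge1$, $\Lambda=\cL(N)$ and $R=|\beta(g)|\chi_{\{|g|>N\}}$. If $n\ge2$, let $p=2$. If $n=1$, let $q=2$ and $1<p<2/(1+\alpha)$. Since $(1+\alpha)p<q$, the norm of $R$ in $L^p(\Omega\times Q)$ is $O(N^{-\e})$ for some $\e>0$.

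We claim that, for a suitable norm $\varphi(t)$ of $X(t)$, there are $c_0>0$ and $C_0\ge1$, independent of $N$, such that
\begin{equation}\label{short}
\varphi(t)\le C_0\big(\varphi(t')+N^{-\e}\big)\quad\text{whenever }0\le t'-t\le c_0/\cL(N)^2.
\end{equation}
For $n\ge2$ this follows from \eqref{bu2}, with $\varphi=\|X\|$.

Let $n=1$ and $G=(0,l)$. Extend $y$, $\hat y$ and the right-hand sides of \eqref{sys} as odd functions on $\mathbb T=\R/2l\mathbb Z$. The equations hold on $\mathbb T$, since test functions in $H_0^1(G)\subset L^\infty(G)$ are allowed. The function $v=\hat y+y_x$ has odd part $\hat y$ and even part $y_x$, and it satisfies
$$dv=(v_x+F)\,dt+Z\,dW.$$
Here $F$ is the odd extension of $a_1y_x+a_2y+\beta(g)$, and the odd part of $Z$ is the odd extension of $a_3y+g$. So, for a.e.\ $x$,
\begin{equation}\label{char}
v(t',x-t')=v(t,x-t)+\int_t^{t'}F(\tau,x-\tau)\,d\tau+\int_t^{t'}Z(\tau,x-\tau)\,dW(\tau).
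\end{equation}
Let $\varphi(t)$ be the norm of $v(t)$ in $L^p(\Omega\times\mathbb T)$. Put $\delta=t'-t$, let $\|\cdot\|_p$ be the norm of $L^p(\Omega\times(t,t')\times\mathbb T)$, and set
$$\Theta=\varphi(t')+\delta^{1-1/p}\|F\|_p<\infty.$$
Taking conditional expectations in \eqref{char}, with any starting time in $[t,t']$, gives $\varphi\le\Theta$ on $[t,t']$. Hence the stochastic integral has norm at most $2\Theta$ in $L^p(\Omega\times\mathbb T)$. The Burkholder and H\"older inequalities then give $\|Z\|_p\le C\delta^{1/p-1/2}\Theta$. Also $\|y\|_p+\|y_x\|_p\le C\delta^{1/p}\Theta$. Therefore $\|g\|_p\le C\delta^{1/p-1/2}\Theta$, and
$$
\Theta\le\varphi(t')+C(1+\Lambda)\delta^{1/2}\Theta+CN^{-\e}.
$$
This proves \eqref{short} when $c_0$ is small.

Now put $b=2C_0$, $N_j=b^{j/\e}$ and $\delta_j=c_0/\cL(N_j)^2$. By \eqref{short}, if $\varphi(t')\le b^{-j}$, then $\varphi\le b^{-j+1}$ on $[t'-\delta_j,t']\cap[0,T]$. Since \eqref{Os} fails, $\sum\delta_j=\infty$. Given $i\ge1$, choose $J$ with $\delta_i+\dots+\delta_J\ge T$. Start from $\varphi(T)=0$ and apply the last implication for $j=J,J-1,\dots,i$. We obtain $\varphi\le b^{-i+1}$ on $[0,T]$. As $i$ is arbitrary, $X\equiv0$.
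\end{proof}

\section{Proofs of the main results}

Theorem \ref{th3} is contained in Propositions \ref{prop-os} and \ref{prop-bu}.

\begin{proof}[Proof of Theorem \ref{th1}, part 1)]
By Lemma \ref{lem-lin}, there is a solution $\bar X$ of \eqref{lin} on $[0,T]$, with controls $(\bar f,\bar\zeta,\bar u)$, which joins the given initial state to the given target. Put $t_k=(1-2^{-k})T$ and $I_k=[t_k,t_{k+1}]$. Let $C_k\ge1$ be the constant of Lemma \ref{lem-lin} for $I_k$.

Suppose that a solution $X$ of \eqref{sys} with $h=0$ has been constructed on $[0,t_k]$ and that
$$\|X(t_k)-\bar X(t_k)\|\le2^{-k}/C_k.$$
This holds for $k=0$. Lemma \ref{lem-lin} gives a solution $X_k$ of \eqref{lin} on $I_k$ from $X(t_k)-\bar X(t_k)$ to $0$. The norms of $X_k$ and of its controls $(f_k,\zeta_k,u_k)$ are at most $2^{-k}$.

On $I_k$ put $f=\bar f+f_k$, and obtain $g$ by applying Proposition \ref{prop-rel} to $(\bar\zeta+\zeta_k,\bar u+u_k)$. By \eqref{stab} and Lemma \ref{lem-c}, we can arrange that
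$$
\sup_{I_k}\|X-\bar X-X_k\|\le\frac{2^{-k-1}}{C_{k+1}},\qquad\|g\|_{I_k}^2\le C\big(2^{-k}+\|\bar\zeta\|_{I_k}^2+\|\bar u\|_{I_k}^2\big),
$$
with $C$ independent of $k$. The first bound continues the induction.

Summing over $k$, we see that $f$ and $g$ satisfy \eqref{controls}. Moreover, $\|X(t)-\bar X(t)\|\to0$ as $t\uparrow T$. So $X$ extends continuously to $[0,T]$ with $X(T)=\bar X(T)$. Since $\beta(g)\in L^1(\Omega\times Q)$, the equations hold up to time $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}, part 2)]
If $\cL$ is bounded, apply Proposition \ref{prop-bu}. Suppose that $\cL$ is unbounded and that \eqref{P} fails. We construct a target which no solution reaches.

\medskip
{\bf Step 1. Amplitudes at which $\beta$ is almost linear.} Let $K$ be a large integer. There are arbitrarily large $r$ with $\cL(K^{2K}r)<2\cL(r)$. For such $r$, one of the $K$ numbers $M=K^{2i+1}r$, $0\le i<K$, satisfies
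$$\cL(KM)\le2^{1/K}\cL(M/K)\le(1+1/K)\cL(M/K).$$
Put $\Lambda=\cL(M)$. We claim that, when $r$ is large,
\begin{equation}\label{alm}
|\beta(v)-\Lambda v|\le\frac{2\Lambda}K\Big(M+\frac{v^2}M\Big)\quad\text{for all }v\in\R.
\end{equation}
Indeed, the left side is at most $\Lambda M/K$ for $|v|\le M/K$, and at most $\Lambda|v|/K$ for $M/K\le|v|\le KM$. For $|v|\ge KM$ it is at most $|\beta(v)|\le v^2\cL(KM)/(KM)$, by Condition \ref{cond}. Note also that $\Lambda\le2\cL(M/K)\le CM/K\le M$.

\medskip
{\bf Step 2. Test martingales.} For each large integer $j$, choose $K\ge e^{4j}$, and then $M$ as above with $\Lambda\ge e^j$. Put $\tau=j/\Lambda^2$ and $s=T-\tau>T/2$. Choose an event $\Omega_j\in\cF_{T/2}$ of probability $(\Lambda/M)^2$. For $t\ge s$, let
$$
\cM(t)=\exp\big(-\Lambda(W(t)-W(s))-\tfrac12\Lambda^2(t-s)\big),\qquad z_j(t)=\frac M\Lambda\chi_{\Omega_j}\cM(t\wedge\theta),
$$
where $\theta$ is the first time at which $\cM=e^{4j}$.

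We have $\E\cM(T)^2=e^j$ and $\E\cM(T)^4=e^{6j}$. Doob's inequality gives $\mathbb P(\theta\le T)\le e^{-10j}$. Since $\cM$ is independent of $\Omega_j$, it follows that, for $s\le t\le T$,
\begin{gather*}
\|z_j(s)\|=1,\qquad\E z_j(t)=\Lambda/M,\qquad0\le z_j(t)\le e^{4j}M/\Lambda,\\
\|z_j(t)\|^2\le e^j,\qquad\|z_j(t)\chi_{\{\theta\le t\}}\|\le e^{-j},\qquad\|z_j(T)\|^2\ge e^j-e^{-2j}.
\end{gather*}

{\bf Step 3. A bound valid for every solution.} Fix $\phi\in C_0^\infty(G)$ with $|\phi|_0=1$. For any solution of \eqref{sys}, the process $\varrho=\langle\hat y,\phi\rangle$ satisfies
$$
d\varrho=\big(b_1+\langle\beta(g),\phi\rangle\big)dt+\big(b_2+\langle g,\phi\rangle\big)dW.
$$
Here $b_1\in L^2_\F(0,T)$ contains the contribution of $h$, and $\|b_2(t)\|$ is bounded. By It\^o's formula,
\begin{align*}
&\E[\varrho(T)z_j(T)]-\E[\varrho(s)z_j(s)]\\
&\quad=\E\int_s^Tz_j\Big[b_1-\Lambda\chi_{\{t<\theta\}}b_2+\langle\beta(g)-\Lambda g,\phi\rangle+\Lambda\chi_{\{\theta\le t\}}\langle g,\phi\rangle\Big]dt.
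\end{align*}
By \eqref{alm} and Step 2, and up to constants depending on the solution and the controls but not on $j$, the four terms on the right are bounded respectively by
$$
e^{j/2}\sqrt\tau,\qquad e^{j/2}\Lambda\tau,\qquad\frac{\Lambda^2\tau+e^{4j}}K,\qquad e^{-j}\Lambda\sqrt\tau.
$$
All four are bounded in $j$. Thus $\sup_j|\E[\varrho(T)z_j(T)]|<\infty$.

On the other hand, $\|z_j(T)\|\to\infty$. By the uniform boundedness principle there is $\Xi\in L^2_{\cF_T}(\Omega)$ with $\sup_j|\E[\Xi z_j(T)]|=\infty$. Hence no solution satisfies $\hat y(T)=\Xi\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}, part 1)]
We first show that, on any $I=[s,s']$, the system \eqref{lin} with $f=0$ can be steered from any $X_s\in L^2_{\cF_s}(\Omega;\cH)$ to $0$ with
\begin{equation}\label{nullcost}
\sup_I\|X\|+\E\int_I\int_Gc(\zeta,u)\,dxdt\le C_I\big(\|X_s\|+\|X_s\|^2\big).
\end{equation}
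Since $\gamma>1/2$, we can fix $b>1$ with $1-1/b>1/(2\gamma)$. Put
$$
\mu(t)=\Big(\frac T{s'-t}\Big)^b,\qquad N(t)=\exp\exp\big(C_1\mu(t)^{1/(2\gamma)}\big).
$$
By \eqref{LLc}, $\cL(N)^2\ge16\mu$ if $C_1$ is large. With $w$ as in \eqref{energy}, use the feedback
$$
u=-2\mu w,\qquad\zeta=\vartheta\,\sigma(u),\qquad\vartheta=\min\big\{1,\big(|u|/\beta(N)-1\big)_+\big\}.
$$
It is Lipschitz in the state, uniformly on compact subintervals of $[s,s')$.

By \eqref{sigma}, $|\zeta|\le|u|/\cL(N)$, so $2|\zeta|_0^2\le\mu\cE/2$. Also $3\mu'/\mu=3b\mu^{1/b}/T\le\mu/2+C$. Lemma \ref{lem-gain} gives $\frac d{dt}\E\cE\le(C-\mu)\E\cE$, and hence
\begin{equation}\label{decay}
\E\cE(t)\le C_I\exp\Big(-\frac T{b-1}\mu(t)^{1-1/b}\Big)\|X_s\|^2.
\end{equation}
Since $|u|_0^2\le4\mu^2\cE$, the controls $\zeta,u$ are square integrable, and $X(s')=0$.

Next, $(\zeta,u)=\vartheta\,(\sigma(u),u)+(1-\vartheta)(0,u)$. Where $\vartheta>0$ we have $|\sigma(u)|\le|u|$, and where $\vartheta<1$ we have $|u|\le2\beta(N)\le CN^2$. So convexity and Lemma \ref{lem-c} give
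$$
c(\zeta,u)\le\vartheta\sigma(u)^2+(1-\vartheta)c(0,u)\le C(|u|+u^2)\exp\big(4C_1\mu^{1/(2\gamma)}\big).
$$
By the choice of $b$, the decay in \eqref{decay} dominates this growth. This proves \eqref{nullcost}.

Now repeat the induction in the proof of Theorem \ref{th1}, part 1), with $\bar X=0$, $f=0$, and \eqref{nullcost} in place of Lemma \ref{lem-lin}. The cost on $I_0$ is finite. For $k\ge1$, Proposition \ref{prop-rel} and \eqref{stab}, applied on $I_{k-1}$, make $\|X(t_k)\|$ so small that the right side of \eqref{nullcost} for $I_k$ is at most $2^{-k}$. We can therefore arrange that $\|g\|_{I_k}^2+\sup_{I_k}\|X\|\le2^{1-k}$ for all $k\ge1$. Thus $g$ is square integrable and $X(T)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}, part 2)]
We test the equation against a stochastic wave of amplitude $M$ confined to a thin tube. Let $M$ be large and $\Lambda=\cL(M)$.

\medskip
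{\bf Step 1. Linearization at amplitude $M$.} We have $r\cL'(r)\le1/\log r$ for $r>1$. Hence $|\cL(r)-\Lambda|\le2|\log(r/M)|/\log M$ for $r\ge\sqrt M$. For $|v|\le\sqrt M$ we have $|\beta(v)-\Lambda v|\le\Lambda\sqrt M$. Using $x|\log x|\le1+2x^{3/2}$, we get
\begin{equation}\label{alm2}
|\beta(v)-\Lambda v|\le\frac C{\log M}\big(M+M^{-1/2}|v|^{3/2}\big)\quad\text{for all }v\in\R.
\end{equation}

{\bf Step 2. The test wave.} Write $x=(x_1,x')$. After a translation, $[-2\rho,2\rho]\times\{|x'|\le\rho\}\subset G$ for some $\rho>0$. Let $T<\rho$. Fix $\psi\in C_0^\infty(-\rho,\rho)$ and $\phi\in C_0^\infty(\{|x'|<\rho\})$, both of $L^2$ norm $1$, and put $\phi_M(x')=M\phi(M^{2/(n-1)}x')$.

For $k\ge1$, solve on the real line
$$
dV=\hat V\,dt-\Lambda V\,dW,\qquad d\hat V=V_{x_1x_1}dt,\qquad V(0)=k^{-1}\psi(x_1)\sin kx_1,\qquad\hat V(0)=0.
$$
The solution is smooth in $x_1$ and supported in $[-2\rho,2\rho]$. With $\mathcal C(t)v=\frac12[v(\cdot+t)+v(\cdot-t)]$, it satisfies
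$$
V(t)=\mathcal C(t)V(0)-\Lambda\int_0^t\mathcal C(t-\tau)V(\tau)\,dW(\tau),
$$
and so does $V_{x_1}$. The Burkholder, Minkowski and Gronwall inequalities give an absolute constant $C_*$ such that
$$
k|V(t)|_{L^4(\Omega\times\R)}+|V_{x_1}(t)|_{L^4(\Omega\times\R)}\le Ce^{C_*\Lambda^2T}\le C(\log M)^{C_*T}.
$$
The last inequality uses $\gamma\le1/2$.

Choose $k=k(M)\ge M$ so large that $\|V\Delta_{x'}\phi_M\|_{[0,T]}\le1/\log M$. Put $z_M=V_{x_1}\phi_M$ and $\hat z_M=\hat V_{x_1}\phi_M$. Then $|z_M(0)|_0^2\to1/2$ as $M\to\infty$, and
\begin{equation}\label{zq}
|z_M|_{L^q(\Omega\times Q)}\le C(\log M)^{C_*T}M^{1-2/q},\qquad q=1,4.
\end{equation}

{\bf Step 3. Duality.} Suppose that $(f,g)$ steers $(0,\hat y_0)$ to $0$. Apply It\^o's formula to $\langle\hat y,z_M\rangle-\langle y,\hat z_M\rangle$. This is justified by mollifying in $x$, since $\beta(g)\in L^{4/3}(\Omega\times Q)$ and $z_M$ is smooth and compactly supported in $G$. We obtain
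$$
-\langle\hat y_0,z_M(0)\rangle=\E\int_Q\big[-y_{x_1}V\Delta_{x'}\phi_M+(\beta(g)-\Lambda g)z_M\big]dxdt.
$$
By \eqref{alm2}, \eqref{zq} and H\"older's inequality,
$$
|\langle\hat y_0,z_M(0)\rangle|\le C\big(1+\|X\|_{[0,T]}+\|g\|_{[0,T]}^{3/2}\big)(\log M)^{C_*T-1}.
$$
If the system were null controllable, this would hold for every $\hat y_0\in L^2(G)$. The family $(\log M)^{1-C_*T}z_M(0)$ would then be weakly bounded in $L^2(G)$, hence bounded. This is false when $C_*T<1$. So we may take $T_*=\min\{\rho,1/C_*\}$.
\end{proof}

\section{Further comments and open problems}

Under Condition \ref{cond}, Theorem \ref{th1} decides when the two diffusion controls give exact controllability in dimension $n\ge2$. The following questions are not settled here.

\begin{itemize}
\item {\bf Exact controllability in dimension one.} For $n=1$ and $h=0$, condition \eqref{P} is necessary for exact controllability. It also implies \eqref{Os}, and hence null controllability. We do not know whether it is sufficient for exact controllability.

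\item {\bf Large times below the threshold of Theorem \ref{th2}.} The negative part of that theorem is proved for small $T$, and it does not exhibit a smooth uncontrollable state. The loss $(\log M)^{C_*T}$ in its proof suggests that a finite minimal time may appear at $\gamma=1/2$.

\item {\bf Variable principal part and localized side effects.} For the operators $\sum_{j,k}(a^{jk}y_{x_j})_{x_k}$ of \cite{LZ}, Section 4 would require a Nikodym set for short geodesic arcs. One may also let the superlinear side effect act only on a subdomain, and ask whether it replaces a third control on that subdomain. The difficulty is that the small errors in our iteration may leave the subdomain before they are corrected.
\end{itemize}

\end{document}
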